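\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sn}{\sigma_{\mathrm{noise}}}
\newcommand{\FS}{\textsc{FluidSplat}}

\title{Gaussian Needles: Sharp Approximation of Sobolev Fields\\ via Anisotropic Primitives}
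\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sums of anisotropic Gaussians give an explicit representation of physical fields, at a cost set by the number $K$ of primitives.
The analysis of \FS{} bounds their $L^2$ error by $O(K^{-s/d})$ for fields in $H^{s+\varepsilon}$, which is the rate of wavelets.
We determine the exact worst-case order on the unit ball of $H^s$, for every $s>0$.
In dimension $d\ge3$ it is $(K\log K)^{-s/d}$, with no restriction on centers, covariances or amplitudes, and the same holds for the partition-of-unity model.
In the plane it is $(K\log\log K)^{-s/2}$ when amplitudes are bounded by a sufficiently large polynomial in $K$; for unrestricted planar amplitudes a logarithmic gap remains.
As a consequence, the primitive count needed for the classical minimax risk from $N$ noisy observations is smaller than the bias--variance scale $K_0=(N/\sigma^2)^{d/(2s+d)}$.
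It has exact order $K_0/\log K_0$ for $d\ge3$ and, under the same amplitude bound, $K_0/\log\log K_0$ for $d=2$.
\end{abstract}

\section{Introduction}

A flow field reconstructed from a few sensors has to be stored in some finite form. Gaussian splatting~\cite{kerbl} suggests a list of primitives, each with a center, a covariance and an amplitude. Memory and evaluation time grow with the length of this list, so one wants to know how short it can be at a given accuracy.

Huang et al.~\cite{huang} address this question for their model \FS{}. Their Theorem~1 states that $K$ primitives approximate any $f\in H^{s+\varepsilon}(\Omega)$ with $L^2$ error $O(K^{-s/d})$. Weighing this against a variance of order $\sn^2K/N$, they obtain the capacity scale $K_0=(N/\sn^2)^{d/(2s+d)}$. The approximation bound comes from a theorem on isotropic Gaussians~\cite{hr}, and it has no accompanying lower bound. It therefore leaves open what the free covariances of the model are worth.

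Elongated primitives are known to help with directional targets, such as images with edges~\cite{ehr}. A Sobolev ball has no preferred direction. We show that elongation nevertheless improves the rate over the whole ball, and we find by how much. With
\begin{equation}\label{eq:Lambda}
\Lambda_1(t)=1,\qquad \Lambda_2(t)=1+\log(1+\log t),\qquad \Lambda_d(t)=1+\log t\quad(d\ge3),
\end{equation}
$K$ anisotropic primitives do the work of $K\Lambda_d(K)$ wavelets. Our contributions are the following.
\begin{enumerate}
\item We approximate every $f\in H^s(\Omega)$ with error $O((K\Lambda_d(K))^{-s/d})$, using polynomially bounded amplitudes (Theorem~\ref{thm:upper}; the construction is outlined in Section~\ref{sec:method}).
\item We prove matching lower bounds (Theorem~\ref{thm:lower}). They hold for all parameters when $d\ne2$, and for amplitudes up to $\exp((\log K)^{O(1)})$ when $d=2$.
\item We determine the statistical cost of a budget of $K$ primitives under any sensor layout, and replace $K_0$ by the necessary and sufficient count $K_0/\Lambda_d(K_0)$ (Section~\ref{sec:variance}).
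\end{enumerate}

\section{Related Work}

\paragraph{Gaussian primitives.}
Kyriazis and Petrushev~\cite{kp} and Hangelbroek and Ron~\cite{hr} showed that Gaussians of variable center and width match nonlinear wavelet approximation. Their rate $K^{-s/d}$ is the best published bound on Sobolev balls that we know of. Erb, Hangelbroek and Ron~\cite{ehr} showed that anisotropic Gaussians match curvelets in the plane. Recent work treats general splat regression~\cite{dr}, limits of colliding Gaussians~\cite{fz}, and sharp rates for piecewise analytic functions of one variable~\cite{darrow}.

\paragraph{Lower bounds.}
Lower bounds with a logarithmic factor, obtained by counting sign patterns of polynomials~\cite{warren}, go back to Maiorov and Meir~\cite{mm} for sigmoidal networks and to Maiorov~\cite{maiorov} for radial networks. Bartlett and Williamson~\cite{bw} used the fact that such networks become algebraic in suitable parameters when the inputs lie on a lattice. Our $K\log K$ lower bound applies these ideas directly. The planar $K\log\log K$ bound needs an additional localization in parameter space.

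\paragraph{Approximation-theoretic context.}
A method with $O(K)$ parameters that depend continuously on the target cannot beat $K^{-s/d}$~\cite{dhm}. Deep ReLU networks pass this barrier by bit extraction~\cite{yarotsky,syz}, which relies on composition. Our mechanism is closer to sparse regression codes~\cite{vst}, where each atom selected from a large random dictionary carries logarithmically many bits. Here the dictionary is fixed, so the randomness must come from elsewhere. We also use Maurey's sampling lemma~\cite{pisier} and a reproducing formula in the style of the ridgelet transform~\cite{candes}.

\section{Gaussian Needles: Method}\label{sec:method}

\subsection{Problem Setting}

Fix a bounded Lipschitz domain $\Omega\subset\R^d$ and $s>0$, and let $U^s$ be the unit ball of $H^s(\Omega)$. We treat real scalar fields; a fixed number of channels changes only the constants. A primitive is
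\[
\varphi_{\mu,\Sigma}(x)=\exp\bigl(-\tfrac12(x-\mu)^\top\Sigma^{-1}(x-\mu)\bigr),\qquad \mu\in\R^d,\quad\Sigma\succ0 .
\]
As in the proof of~\cite[Theorem~1]{huang}, centers may lie outside $\Omega$. Let $\cG_K(B)$ be the set of sums $\sum_kc_k\varphi_{\mu_k,\Sigma_k}$ with at most $K$ terms and amplitudes $|c_k|\le B$, and let $\cG_K=\cG_K(\infty)$. We allow real $K>0$ and the empty sum. The partition-of-unity class $\cF_K$ consists of the functions
\[
\frac{\sum_ka_kw_k\varphi_{\mu_k,\Sigma_k}}{\sum_kw_k\varphi_{\mu_k,\Sigma_k}},\qquad a_k\in\R,\quad w_k\in(0,1),
\]
with at most $K$ primitives. The worst-case error of a class $\mathcal A$ is
\[
E(\mathcal A)=\sup_{f\in U^s}\ \inf_{g\in\mathcal A}\norm{f-g}_{L^2(\Omega)} .
\]

\subsection{Overview}

We describe the three stages of the construction informally.

\paragraph{Redundancy.}
At unit resolution, a field on a ball of radius $R$ has about $R^d$ degrees of freedom. A \emph{needle} is a primitive of width $1$ and length $\ell$. The ball holds about $R^d\ell^{d-2}$ distinguishable needles of each dyadic length. Their redundancy $J$ is thus a power of $R$ for $d\ge3$, but only logarithmic in $R$ for $d=2$. Against white noise, the best of $J$ candidates captures about $\log J$ times the typical energy. This is the origin of $\Lambda_d$.

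\paragraph{Randomization.}
A given field need not resemble noise. We cut it into cubes, select each cube with probability $\delta$, and subtract $1/\delta$ times the field on the selected cubes. The difference has independent centered blocks, and $O(R^d/\log J)$ needles approximate it.

\paragraph{Recursion.}
The subtracted part has a larger norm but occupies only a fraction $\delta$ of the volume. We treat it inside each cube with shorter needles. The saving in volume outweighs the growth in norm, so the recursion loses only a constant factor.

\section{Theoretical Analysis}\label{sec:theory}

Proofs are given in Appendices~\ref{app:notation}--\ref{app:estim}. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $s$, $d$ and $\Omega$.

\subsection{Representational Capacity}

\begin{theorem}[Anisotropic primitive approximation]\label{thm:upper}
There are $C,b\ge1$, depending only on $s,d,\Omega$, such that for every $K\ge1$ and every $f\in H^s(\Omega)$ some $g_K\in\cG_K\bigl(CK^b\norm f_{H^s(\Omega)}\bigr)$ satisfies
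\[
\norm{f-g_K}_{L^2(\Omega)}\le C\,\bigl(K\Lambda_d(K)\bigr)^{-s/d}\,\norm f_{H^s(\Omega)} .
\]
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $K\ge1$.
\begin{enumerate}
\item[(i)] Both $E(\cG_K)$ and $E(\cF_K)$ are $\gtrsim(K(1+\log K))^{-s/d}$. If $d=1$, both are $\gtrsim K^{-s}$.
\item[(ii)] If $d=2$, then $E(\cG_K(B))\gtrsim(K\Lambda_2(B))^{-s/2}$ for every $B\ge K$.
\end{enumerate}
\end{theorem}

Put $\cG_K^\circ=\cG_K$ for $d\ne2$, and $\cG_K^\circ=\cG_K(CK^b)$ for $d=2$, with $C,b$ from Theorem~\ref{thm:upper}. The two theorems give, in every dimension,
\begin{equation}\label{eq:exact}
E(\cG_K^\circ)\asymp\bigl(K\Lambda_d(K)\bigr)^{-s/d}.
\end{equation}
The planar order is unchanged if $CK^b$ is raised to $\exp((\log K)^{O(1)})$. By (ii), a full factor $\log K$ in the plane would require amplitudes as large as $\exp(K^c)$ for some $c>0$.

\begin{proposition}[Partition-of-unity rate]\label{prop:pu}
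$E(\cF_K)\lesssim(K\Lambda_d(K))^{-s/d}$ for all $s>0$. This order is exact when $d\ne2$.
\end{proposition}

The first-order bound in~\cite[Proposition~2]{huang} concerns quasi-uniform centers and the choice $a_k=f(\mu_k)$. Proposition~\ref{prop:pu} shows that normalization causes no saturation once the parameters are free.

\begin{remark}[Scope of novelty]
The new results are Theorem~\ref{thm:upper} for $d\ge2$ and Theorem~\ref{thm:lower}(ii), and hence the exact orders~\eqref{eq:exact}. We claim no novelty for the removal of $\varepsilon$ alone, for the case $d=1$, or for the method behind Theorem~\ref{thm:lower}(i).
\end{remark}

\subsection{Variance Bottleneck}\label{sec:variance}

Consider any observation model, that is, any family of data distributions indexed by $f\in U^s$. An example is $y_i=f(x_i)+\varepsilon_i$, $i\le N$, with sensors in the interior or on the boundary. Let
\[
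\cR_\infty=\inf_{\hat f}\sup_{f\in U^s}\E_f\norm{f-\hat f}_{L^2(\Omega)}^2 ,
\]
and let $\cR_K$ be the same infimum over estimators with values in $\cG_K^\circ$.

\begin{theorem}[Risk under a primitive budget]\label{thm:risk}
For every observation model and every $K\ge1$,
\[
\cR_K\asymp\bigl(K\Lambda_d(K)\bigr)^{-2s/d}+\cR_\infty ,
\]
with constants independent of the model.
\end{theorem}

Unlike~\cite[Theorem~4]{huang}, this bound is two-sided and needs no stability assumption on the sensors. It concerns the best estimator, whereas that theorem concerns least squares in a fixed dictionary.

\begin{corollary}[Capacity scale]\label{cor:capacity}
Suppose that $N\ge\sn^2>0$ and $\cR_\infty\asymp(\sn^2/N)^{2s/(2s+d)}$. Then $\cR_K\lesssim\cR_\infty$ if and only if
\[
K\gtrsim K^*:=\frac{K_0}{\Lambda_d(K_0)},\qquad K_0=(N/\sn^2)^{d/(2s+d)} .
\]
In each direction, the constant in the conclusion depends on those in the hypotheses.
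\end{corollary}

The assumed risk is the classical one for well-spread interior sensors, Gaussian noise of fixed variance and sufficient smoothness~\cite{stone,nussbaum}. It is also the risk that~\cite[Corollary~5]{huang} reaches with $K_0$ primitives.

\section{Conclusion}

On Sobolev balls, free covariances multiply the effective number of primitives by $\log K$ in three or more dimensions. In the plane, with polynomially bounded amplitudes, the factor is $\log\log K$. The same factors reduce the size of a rate-optimal estimator.

\textbf{Limitation and Discussion.} For $d=2$ we do not determine $E(\cG_K)$ or $E(\cF_K)$ with unrestricted parameters. Up to constants, both lie between $(K\log K)^{-s/2}$ and $(K\log\log K)^{-s/2}$. Our constants are large, and we make no claim about practical values of $K$ or about gradient training. By~\cite{dhm}, an encoder that is continuous in $f$ cannot realize the gain uniformly on $U^s$.

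\appendix

\section{Notation and Preliminaries}\label{app:notation}

\paragraph{Norms.}
We view $H^s(\Omega)$ as the space of restrictions from $H^s(\R^d)$, with the quotient norm. On a Lipschitz domain this is equivalent to the usual definitions. Translating or dilating $\Omega$ changes only constants. The symbols $\norm\cdot$ and $\ip\cdot\cdot$ refer to $L^2(\R^d)$. We write $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$, and $\chi(D)$ is the Fourier multiplier with symbol $\chi$.

Fix $\gamma=2s+2$ and an integer $r>2d\gamma+d$. Define the Hilbert norms
\begin{gather*}
\norm f_*^2=\norm f^2+\norm{|D|^rf}^2,\qquad [f]_R=\norm{(1+|x|/R)^df},\\
\norm f_{R,\lambda}^2=\norm f^2+R^{-2r}\norm{|x|^rf}^2+\lambda^{-2r}\norm{|D|^rf}^2,\qquad\norm f_R=\norm f_{R,1}.
\end{gather*}
The norm $\norm\cdot_{R,\lambda}$ measures concentration on $|x|\lesssim R$, $|\xi|\lesssim\lambda$. Note that $[f]_R\le2^d\norm f_R$, and $[f]_R\le A^d[f]_{AR}$ for $A\ge1$.

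\paragraph{Budget function.}
Write $\Lambda=\Lambda_d$ and $v(R)=R^d/\Lambda(R)$. On $[1,\infty)$ the function $\Lambda$ is nondecreasing and submultiplicative, with $\Lambda(t)\le t$ and $\Lambda(t^k)\le k\Lambda(t)$ for $k\ge1$. (For $d=2$, use $\Lambda_2=\Lambda_3\circ\Lambda_3$.) Hence, for $t,R\ge1$,
\begin{equation}\label{eq:v}
v(t)\ge1,\qquad v(t)\gtrsim t^{3d/4},\qquad v(t)v(R)\le v(tR)\le t^dv(R).
\end{equation}

\paragraph{Cited tools.}
\begin{enumerate}
\item[(T1)] \emph{Maurey's lemma}~\cite{pisier}. Let $F=\int c_\omega\phi_\omega\,d\omega$ in a separable Hilbert space, with $W_\omega\ge\max(1,\norm{\phi_\omega})$ and $V=\int|c_\omega|W_\omega\,d\omega<\infty$. For each $n\ge1$, some sum $\sum_{i=1}^nc_i\phi_{\omega_i}$ with $|c_i|\le V/n$ is within $V/\sqrt n$ of $F$. (Draw the $\omega_i$ independently with density $|c_\omega|W_\omega/V$ and compute the variance.)
\item[(T2)] \emph{Sign patterns}~\cite{warren,gj}. If $M\ge p$, then $M$ real polynomials of degree at most $\nu\ge1$ in $p$ variables take at most $(8e\nu M/p)^p$ sign vectors in $\{-1,0,1\}^M$.
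\item[(T3)] \emph{Zeros on the line}~\cite[Proposition~7]{kmv}. A nontrivial combination of $K$ univariate Gaussians with distinct variances has at most $2K-2$ real zeros. By perturbing the variances, every element of $\cG_K$ has at most $2K-2$ sign changes when $d=1$.
\item[(T4)] \emph{Localized wavelets}~\cite{dh}. There is a real orthonormal Lemari\'e--Meyer wavelet that is $O(e^{-\sqrt{|x|}})$ and has Fourier support in $2\pi/3\le|\xi|\le8\pi/3$.
\end{enumerate}

\section{Approximation Theory}\label{app:approx}

\subsection{Needle Approximation}

The following lemma approximates one frequency band, up to a remainder generated by a small set of cubes. A \emph{$\rho$-cube} is a cube $Q=\rho(j+[0,1)^d)$ with $j\in\mathbb Z^d$. Its center is $x_Q$, and $u_Q=u\one_Q$.

\begin{lemma}[Needle approximation]\label{lem:needle}
Let $d\ge2$, let $\chi\in C_c^\infty(\R^d\setminus\{0\})$ be real and radial, and let $\delta,\eta\in(0,1)$. There are $C,R_0$, depending on $d,r,\chi,\delta,\eta$, with the following property. If $R\ge R_0$, $\norm u\le1$ and $u$ vanishes outside $\{|x|\le R\}$, then there exist
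\begin{itemize}
\item $\rho\in[1,R]$ and a family $\cS$ of $\rho$-cubes meeting this ball, with $\#\cS\cdot v(\rho)\le C_d\,\delta\,v(R)$,
\item a function $\tilde u$ vanishing outside these cubes, with $|\tilde u|\le|u|/\delta$,
\item a sum $g\in\cG_{Cv(R)}(C)$,
\end{itemize}
such that $\norm{\chi(D)(u-\tilde u)-g}_R\le\eta$. The constant $C_d$ depends only on $d$.
\end{lemma}

\begin{proof}
Implied constants may depend on $d,r,\chi,\delta$, and $R$ is large. The letters $Z,Z',Z_Q$ denote independent standard normal variables. Choose $J$, $\rho$ and a set $\cL$ of lengths as follows:
\[
\begin{array}{llll}
d\ge3:& J=R^{1/8},& \rho=J^{1/(3d+4)},& \cL=\{\sqrt R\};\\[3pt]
d=2:& J=\lfloor\sqrt{(\log R)/18}\rfloor,& \rho=e^J,& \cL=\{\rho^{9j}:1\le j\le J\}.
\end{array}
\]
In both cases $\cL\subset[1,\sqrt R]$ and, with constants depending only on $d$,
\begin{equation}\label{eq:scales}
\log J\asymp\Lambda(\rho)\asymp\Lambda(R).
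\end{equation}

\paragraph{Step 1: a reproducing formula.}
Let $\omega=(a,\ell,\theta)\in\R^d\times\cL\times S^{d-1}$. The measure $d\omega$ is the product of Lebesgue measure and the uniform probability measures on $\cL$ and $S^{d-1}$. For a Schwartz function $k$ put
\[
k_\omega(x)=\sqrt\ell\;\E\,k(x-a-\ell Z\theta),\qquad\text{so that}\qquad
\hat k_\omega(\xi)=\sqrt\ell\,e^{-ia\cdot\xi-\ell^2(\theta\cdot\xi)^2/2}\,\hat k(\xi).
\]
Define $\psi$ by $\hat\psi(\xi)=e^{-|\xi|^2/2}-e^{-|\xi|^2}$. Then $\psi_\omega$ is $\sqrt\ell$ times the difference of two normal densities, with covariances $I+\ell^2\theta\theta^\top$ and $2I+\ell^2\theta\theta^\top$. In particular $\psi_\omega\in\cG_2(1)$.

The set $\{\theta:|\theta_1|\le t\}$ has measure $\asymp t$ for $0<t\le1$. Therefore
\[
\Phi_\ell(\xi):=\int_{S^{d-1}}\ell\,e^{-\ell^2(\theta\cdot\xi)^2}d\theta\asymp\min(\ell,|\xi|^{-1}).
\]
The function $\Phi_\ell$ is radial, and its $n$th derivative in the variable $|\xi|^2$ is at most $C_n|\xi|^{-2n}\Phi_\ell(\xi/2)$ in absolute value. Let $\Phi$ be the average of $\Phi_\ell$ over $\cL$, and define $\kappa$ by $\hat\kappa=\chi/(\Phi\hat\psi)$. Then $\kappa$ is real and radial, and each of its Schwartz seminorms is bounded uniformly in $R$. Taking Fourier transforms gives, for compactly supported $y\in L^2$,
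\begin{equation}\label{eq:repro}
\chi(D)y=\int\ip y{\kappa_\omega}\psi_\omega\,d\omega .
\end{equation}

Since $\int_\R\ell e^{-\ell^2t^2}dt=\sqrt\pi$, Plancherel's theorem gives $\norm{\kappa_\omega}+\norm{\psi_\omega}_*\lesssim1$. The functions $\Phi_\ell\hat\kappa^2$ and $(1+|\xi|^{2r})\Phi_\ell\hat\psi^2$ are uniformly bounded. So for each fixed $\ell\in\cL$,
\begin{equation}\label{eq:bessel}
\iint\ip y{\kappa_\omega}^2\,da\,d\theta\lesssim\norm y^2,\qquad
\iint\ip y{\psi_\omega}_*^2\,da\,d\theta\lesssim\norm y_*^2 .
\end{equation}
For $k\in\{\kappa,\psi\}$ and every $n$, Minkowski's inequality gives $\norm{|x-a|^nk_\omega}\lesssim_n\ell^{n+1/2}$. As $\ell\le\sqrt R$, it follows that for every $n$,
\begin{equation}\label{eq:tail}
\norm{|x-a|^r\,k_\omega\,\one_{|x-a|\ge t}}\lesssim_nt^{-n}\qquad(t\ge R).
\end{equation}
In particular $\norm{\psi_\omega}_R\lesssim W_\omega:=(1+|a|/R)^r$, and~\eqref{eq:repro} converges absolutely in $\norm\cdot_R$.

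\paragraph{Step 2: a Gaussian process.}
Until Step~5, multiply $u$ by $R^{d/2}$, so that $\norm u^2\le R^d$. Consider the $O_d((R/\rho)^d)$ $\rho$-cubes that meet the ball. Call such a cube \emph{heavy} if $\norm{u_Q}^2>\rho^d/\delta$, and \emph{light} otherwise. At most $\delta(R/\rho)^d$ cubes are heavy. Put
\[
Y=\sum_{Q\text{ light}}Z_Qu_Q,\qquad X_\omega=\ip Y{\kappa_\omega},\qquad
\Gamma(\omega,\omega')=\E X_\omega X_{\omega'},\qquad\sigma_\omega^2=\Gamma(\omega,\omega).
\]
We have $\Gamma(\omega,\omega')=\ip{y_\omega}{\kappa_{\omega'}}$, where $y_\omega=\sum_{Q\text{ light}}\ip{u_Q}{\kappa_\omega}u_Q$ has norm $\lesssim\rho^d$. Hence~\eqref{eq:bessel} and~\eqref{eq:tail} give
\begin{equation}\label{eq:sigma}
\int\sigma_\omega^2\,d\omega\lesssim R^d,\qquad
\int\Gamma(\omega,\omega')^2\,d\omega'\lesssim\rho^{2d},\qquad
\sigma_\omega\lesssim_n|a|^{-n}\quad(|a|\ge2R).
\end{equation}

We also need a pointwise bound on $\Gamma$. From $\norm{\kappa(\cdot-z)}_{L^2(Q)}\lesssim(1+|x_Q-z|/\rho)^{-d-4}$ we get
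\[
\sum_Q\norm{\kappa(\cdot-z)}_{L^2(Q)}\norm{\kappa(\cdot-z')}_{L^2(Q)}\lesssim(1+|z-z'|/\rho)^{-3}.
\]
Cauchy--Schwarz on each light cube and Minkowski's inequality then yield
\[
|\Gamma(\omega,\omega')|\lesssim\rho^d\sqrt{\ell\ell'}\;\E\bigl(1+|a-a'+\ell Z\theta-\ell'Z'\theta'|/\rho\bigr)^{-3}.
\]
Let $\ell\ge\ell'$, and let $\vartheta$ be the angle between $\theta$ and $\theta'$. Integrating in $Z$ alone bounds the expectation by $C\rho/\ell$. If $\sin\vartheta>0$, the vector $\ell Z\theta-\ell'Z'\theta'$ has density at most $1/(\ell\ell'\sin\vartheta)$ in its plane, which gives the bound $C\rho^2/(\ell\ell'\sin\vartheta)$. Thus
\[
|\Gamma(\omega,\omega')|\lesssim\min\Bigl\{\rho^{d+1}\sqrt{\ell'/\ell},\ \frac{\rho^{d+2}}{\sqrt{\ell\ell'}\sin\vartheta}\Bigr\}.
\]
For $d=2$, call the pair $(\omega,\omega')$ \emph{near} if $\ell=\ell'$. For $d\ge3$, call it near if $\sin\vartheta\le R^{-3/8}$. All other pairs are \emph{far}. Then
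\begin{equation}\label{eq:far}
\rho^d\,\Gamma(\omega,\omega')^2\lesssim1/J\qquad\text{for far pairs}.
\end{equation}
Indeed, for $d=2$ the first bound gives $\rho^8\rho^{-9}\le1/J$, and for $d\ge3$ the second gives $\rho^{3d+4}J^{-2}=1/J$.

\paragraph{Step 3: thresholding.}
Let
\[
\tau=\sqrt{\log J},\qquad q=\E Z^2\one_{|Z|>\tau}\gtrsim J^{-1/2},\qquad h(t)=q^{-1}t\,\one_{|t|>\tau}.
\]
Then $\E Zh(Z)=1$, $\E h(Z)^2=1/q$ and $\E|h(Z)|\le1/\tau$. By~\eqref{eq:sigma}, the set $\cT=\{\omega:\sigma_\omega\ge1/\tau\}$ lies in $\{|a|\le2R\}$, which has measure $\lesssim R^d$. Define
\[
c_\omega=\begin{cases}\sigma_\omega h(X_\omega/\sigma_\omega),&\omega\in\cT,\\ X_\omega,&\omega\notin\cT,\end{cases}
\qquad\Delta_\omega=X_\omega-c_\omega,\qquad\Delta=\int_\cT\Delta_\omega\psi_\omega\,d\omega .
\]
By~\eqref{eq:repro},
\begin{equation}\label{eq:split}
\chi(D)Y=\int c_\omega\psi_\omega\,d\omega+\Delta .
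\end{equation}
Thresholding reduces the coefficient mass by the factor $\tau$. Indeed, by~\eqref{eq:sigma} and Cauchy--Schwarz,
\begin{equation}\label{eq:mass}
\E\int|c_\omega|W_\omega\,d\omega\lesssim\frac1\tau\int_{|a|\le2R}(\sigma_\omega+1)\,d\omega+\int_{|a|>2R}\sigma_\omega W_\omega\,d\omega\lesssim\frac{R^d}\tau .
\end{equation}

\paragraph{Step 4: the thresholding error.}
The function $t-h(t)$ is odd and is orthogonal to $t$ under the Gaussian measure. Its Hermite expansion therefore has no terms of degree below three, and its squared norm is $1/q-1$. For jointly normal standard variables with correlation $\varrho$, the orthonormal Hermite polynomials of degrees $n$ and $n'$ have inner product $\varrho^n$ if $n=n'$, and $0$ otherwise. Hence, for $\omega,\omega'\in\cT$,
\begin{equation}\label{eq:hermite}
|\E\Delta_\omega\Delta_{\omega'}|\le\frac{|\Gamma(\omega,\omega')|^3}{q\,\sigma_\omega^2\sigma_{\omega'}^2}
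\le\frac1q\min\bigl\{\tau^4|\Gamma(\omega,\omega')|^3,\ \sigma_\omega\sigma_{\omega'}\bigr\}.
\end{equation}
We split
\[
\E\norm\Delta_*^2=\iint_{\cT\times\cT}\E[\Delta_\omega\Delta_{\omega'}]\,\ip{\psi_\omega}{\psi_{\omega'}}_*\,d\omega'd\omega
\]
into far and near pairs. By~\eqref{eq:far} and~\eqref{eq:hermite}, the far pairs contribute at most
\[
\frac{C\tau^4}{qJ\rho^d}\int_\cT\int|\Gamma(\omega,\omega')|\,|\ip{\psi_\omega}{\psi_{\omega'}}_*|\,d\omega'd\omega\lesssim\frac{\tau^4R^d}{qJ},
\]
since the inner integral is $\lesssim\rho^d$ by Cauchy--Schwarz, \eqref{eq:bessel} and~\eqref{eq:sigma}.

For $d=2$, the dual form of the second inequality in~\eqref{eq:bessel} shows that the near pairs contribute
\[
\frac1{J^2}\sum_{\ell\in\cL}\E\Bigl\lVert\iint\Delta_\omega\psi_\omega\,da\,d\theta\Bigr\rVert_*^2\lesssim\frac1J\int\E\Delta_\omega^2\,d\omega\lesssim\frac{R^d}{qJ}.
\]
For $d\ge3$, Young's inequality gives
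\[
\int|\ip{\psi_\omega}{\psi_{\omega'}}_*|\,da'\le\sqrt R\,\norm\psi_{L^1}\norm{(1+|D|^{2r})\psi}_{L^1}.
\]
The directions near a given $\theta$ have measure $\lesssim R^{-3(d-1)/8}\le R^{-3/4}$. Using~\eqref{eq:hermite} and $2\sigma_\omega\sigma_{\omega'}\le\sigma_\omega^2+\sigma_{\omega'}^2$, the near pairs contribute $\lesssim q^{-1}R^{-1/4}\int\sigma_\omega^2\,d\omega\lesssim R^d/(qJ)$.

In both cases $\E\norm\Delta_*^2\lesssim R^dJ^{-1/2}\log^2J$. Applying~\eqref{eq:tail} on $\{|x|\ge3R\}$ gives $\norm\Delta_R\lesssim\norm\Delta_*+R^{-d}\int_\cT|\Delta_\omega|\,d\omega$. The last term has bounded expectation, because $\E|\Delta_\omega|\le2\sigma_\omega$. Therefore, uniformly in $u$,
\begin{equation}\label{eq:error}
\E\norm\Delta_R=o(R^{d/2})\qquad(R\to\infty).
\end{equation}

\paragraph{Step 5: returning to the given field.}
Choose $t_\delta$ with $\Pr(Z\le t_\delta)=\delta$, and put $\alpha=\E[Z\mid Z>t_\delta]>0$. Since $\E Z=0$, we have $\E[Z\mid Z\le t_\delta]=\alpha(1-1/\delta)$. Let $\cS'$ be the random set of light cubes with $Z_Q\le t_\delta$. Then
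\[
\E[Y\mid\cS']=\alpha(u-\tilde u),\qquad\text{where}\quad\tilde u=\sum_{Q\text{ heavy}}u_Q+\frac1\delta\sum_{Q\in\cS'}u_Q .
\]
By Markov's inequality, there is a value of $\cS'$ at which each of
\[
\#\cS',\qquad\E\bigl[\norm\Delta_R\bigm|\cS'\bigr],\qquad\E\Bigl[\int|c_\omega|W_\omega\,d\omega\Bigm|\cS'\Bigr]
\]
is at most four times its mean. Fix this value, and let $\cS$ consist of $\cS'$ and the heavy cubes. Then $\#\cS=O_d(\delta(R/\rho)^d)$, and~\eqref{eq:scales} gives $\#\cS\cdot v(\rho)\le C_d\delta v(R)$.

Take the conditional expectation of~\eqref{eq:split} and divide by $\alpha R^{d/2}$, which restores the original normalization of $u$. By~\eqref{eq:mass}, \eqref{eq:error} and Jensen's inequality, for large $R$ we obtain coefficients $\bar c_\omega$ with
\[
\Bigl\lVert\chi(D)(u-\tilde u)-\int\bar c_\omega\psi_\omega\,d\omega\Bigr\rVert_R\le\frac\eta2,\qquad
\int|\bar c_\omega|W_\omega\,d\omega\lesssim\frac{R^{d/2}}\tau\lesssim\sqrt{v(R)} .
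\]
Now apply (T1) in the norm $\norm\cdot_R$ with $n=\lceil C'v(R)/\eta^2\rceil$ and $C'$ large. Since $\psi_\omega\in\cG_2(1)$, this produces the required $g$.
\end{proof}

\subsection{Localized Approximation}

We next remove the remainder by recursion. Measuring errors in $[\cdot]_R$ lets errors from different cubes add in squares.

\begin{proposition}[Localized approximation]\label{prop:local}
There are $C_*,b_0>0$, depending only on $s,d$, such that for all real $R\ge1$ and $m>0$, and all $f$ with $\norm f_R\le1$, some $g\in\cG_m(m^{b_0})$ satisfies $[f-g]_R\le C_*(v(R)/m)^\gamma$.
\end{proposition}

Applied to $\lambda^{-d/2}f(\cdot/\lambda)$, the statement for a given $m$ takes the following form. If $R\lambda\ge1$ and $\norm f_{R,\lambda}\le\alpha$, then
\begin{equation}\label{eq:scaled}
[f-g]_R\le\alpha\,C_*\bigl(v(R\lambda)/m\bigr)^\gamma\quad\text{for some }g\in\cG_m(\alpha\lambda^{d/2}m^{b_0}).
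\end{equation}
Fix a smooth radial function $0\le\beta\le1$ that equals $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$, and put $P_t=\beta(D/t)$. If $tR\ge1$, then $1+|x|/R\le(1+|z|/R)(1+t|x-z|)$, so Young's inequality gives
\begin{equation}\label{eq:young}
\norm{(1+|x|/R)^rP_ty}\lesssim\norm{(1+|x|/R)^ry}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
We choose $A\ge2$ first, then $\delta$ and $\eta$, and finally $C_1\ge5$ and $b_0$. We set $C_*=2^dC_1^\gamma$. Below, $C$ depends only on $s,d$, while $C_A$ may also depend on $A$.

If $m\le C_1v(R)$, then $g=0$ works. This covers all $m\le5$. By induction on $\lceil\log_5m\rceil$, we may assume~\eqref{eq:scaled} for all budgets at most $m/5$, and we may assume $m>C_1v(R)$. Write $\epsilon=C_*(v(R)/m)^\gamma$ for the target error.

\paragraph{Decomposition.}
Put $u=f\one_{|x|\le AR}$ and $f_1=f-P_Au$. For $d\ge2$, let $\chi(\xi)=\beta(\xi/A)-\beta(A\xi)$, take $R_0$ from Lemma~\ref{lem:needle}, and put $R_1=\max(A,R_0)$. If $R\ge R_1$, the lemma at radius $AR$ gives
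\begin{equation}\label{eq:five}
f=g_0+f_1+f_2+f_3+f_4,\qquad f_2=P_{1/A}u,\qquad f_3=\sum_{Q\in\cS}\chi(D)\tilde u_Q,\qquad\norm{f_4}_{AR}\le\eta .
\end{equation}
Here $g_0\in\cG_{C'v(R)}(C')$, and $C'$ depends only on $s,d,A,\delta,\eta$.

If $d=1$ or $R<R_1$, the same decomposition holds with $f_2$ and $f_3$ replaced by $0$. To see this, write $P_Au=\int c(a)\varphi_{a,I}\,da$, where $\hat c=\beta(\cdot/A)\hat u/\hat\varphi_{0,I}$. The function $c$ is the convolution of $u$ with a fixed Schwartz function, so
\[
\int|c(a)|\,(1+|a|/(AR))^r\,da\le C_A\norm u_{L^1}\le C_AR^{d/2}.
\]
By (T1), $O_{A,\eta}(R^d)$ terms of bounded amplitude approximate $P_Au$ within $\eta$ in $\norm\cdot_{AR}$. Finally, $R^d=v(R)$ if $d=1$, and $R^d\le\Lambda(R_1)v(R)$ if $R<R_1$.

We now approximate each $f_i$ by a sum $g_i$ with budget $m/5$.

\paragraph{High frequencies and tails.}
We have $f_1=(f-P_Af)+P_A(f-u)$, with $\norm{f-P_Af}\le A^{-r}$ and $\norm{f-u}\le A^{-r}$. Hence $\norm{f_1}\le2A^{-r}$ and $\norm{|D|^rf_1}\le1+2^r$. Also $\norm{|x|^rf_1}\le CR^r$ by~\eqref{eq:young}. Thus $\norm{f_1}_{AR,A}\le CA^{-r}$. By~\eqref{eq:scaled} and~\eqref{eq:v},
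\[
[f_1-g_1]_R\le A^d[f_1-g_1]_{AR}\le CA^{d-r+2d\gamma}\epsilon .
\]

\paragraph{Low frequencies.}
If $f_2$ is present, then $R\ge A$, and~\eqref{eq:young} gives $\norm{f_2}_{R,1/A}\le C$. Since $v(R/A)\le v(R)/v(A)$, we obtain $[f_2-g_2]_R\le Cv(A)^{-\gamma}\epsilon$. Fix $A$ so large that this error and the previous one are each at most $\epsilon/4$.

\paragraph{Selected cubes.}
Suppose that $f_3$ is present and $\cS\ne\emptyset$. The translate of $\chi(D)\tilde u_Q$ by $-x_Q$ has $\norm\cdot_\rho$-norm at most $C_A\norm{\tilde u_Q}$, because $\rho\ge1$ and $\chi(D)$ has a Schwartz kernel. Approximate it with budget $m/(5\#\cS)$ and translate back. Since $\#\cS\cdot v(\rho)\le C_d\delta A^dv(R)$, the error $e_Q$ satisfies
\[
\norm{(1+|x-x_Q|/\rho)^de_Q}\le C_A\norm{\tilde u_Q}\,\delta^\gamma\epsilon .
\]
With $R'=AR$ we have $|x_Q|\le dR'$, and for all $x$,
\[
(1+|x|/R')^{2d}\sum_{Q\in\cS}(1+|x-x_Q|/\rho)^{-2d}\le C .
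\]
For $|x|\le2dR'$ this follows by summing over the whole grid. For larger $x$ the left side is at most $C(|x|/R')^{2d}(R'/\rho)^d(\rho/|x|)^{2d}\le C$. Pointwise Cauchy--Schwarz in $Q$ now gives
\[
[f_3-g_3]_R\le A^d\Bigl[\sum_Qe_Q\Bigr]_{R'}\le C_A\norm{\tilde u}\,\delta^\gamma\epsilon\le C_A\delta^{\gamma-1}\epsilon .
\]
As $\gamma>1$, we can fix $\delta$ so that this is at most $\epsilon/4$.

\paragraph{Residual and budget.}
By~\eqref{eq:scaled}, $[f_4-g_4]_R\le C_A\eta\,\epsilon$. Fix $\eta$ so that this is at most $\epsilon/4$. Now $C'$ is determined, and we take $C_1=5\max(1,C')$. Then $g_0$ has at most $m/5$ terms. So $g=g_0+\dots+g_4$ has at most $m$ terms, and $[f-g]_R\le\epsilon$. Every amplitude is at most $C''(m/5)^{b_0}$, where $C''\ge2$ depends only on $s,d,A,\delta,\eta$. Choosing $5^{b_0}\ge C''$ closes the induction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

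\begin{proof}
Assume $\overline\Omega\subset\{|x|<1\}$ and $f\in U^s$. Extend $f$ and multiply by a smooth cutoff, obtaining $F$ supported in the unit ball with $\norm F_{H^s(\R^d)}\lesssim1$. Put $F_0=P_1F$ and $F_j=(P_{2^j}-P_{2^{j-1}})F$ for $j\ge1$. Then $\norm{F_j}\lesssim2^{-js}$, and $\hat F_j$ is supported in $|\xi|\le2^{j+1}$. For $|x|\ge2$, the decay of the kernels gives $|F_j(x)|\lesssim_k(2^j|x|)^{-k}$ for every $k$. Therefore
\[
\norm{F_j}_{1,2^j}\lesssim2^{-js}.
\]
Let $n\ge0$ be maximal with $v(2^n)\le K$. For $0\le j\le n$, apply~\eqref{eq:scaled} to $F_j$ with budget $m_j=(1-2^{-1/4})\,2^{-(n-j)/4}K$, and let $g_K$ be the sum of the approximants. The budgets add up to at most $K$. By~\eqref{eq:v}, $v(2^j)/m_j\lesssim2^{-(n-j)/2}$. Since $\gamma/2=s+1$,
\[
\norm{F-g_K}\lesssim\sum_{j\le n}2^{-js}\,2^{-(n-j)(s+1)}+\sum_{j>n}2^{-js}\lesssim2^{-ns}.
\]
Maximality of $n$ gives $2^{(n+1)d}>K\Lambda(2^{n+1})\ge K$, and hence $2^{(n+1)d}>K\Lambda(K^{1/d})\ge K\Lambda(K)/d$. This proves the error bound. The amplitudes are $\lesssim2^{nd/2}K^{b_0}\lesssim K^{b_0+1}$, again by~\eqref{eq:v}.
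\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We may assume that $K$ is an integer and that $[-2,2]^d\subset\Omega$. Both parts use the following observation.

\begin{lemma}[Avoiding sign vectors]\label{lem:signs}
If $\mathcal P\subset\{-1,0,1\}^M$ has fewer than $e^{M/8}$ elements, then some $\zeta\in\{-1,1\}^M$ differs from every element of $\mathcal P$ in at least $M/4$ coordinates.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, a uniform $\zeta$ agrees with a fixed vector in more than $3M/4$ coordinates with probability at most $e^{-M/8}$. Take a union bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Let $M=n^d$, and let $j$ range over $\{0,\dots,n-1\}^d$. For $g\in\cG_K$ and $t\in(0,1)^d$, expanding the quadratic exponents gives
\[
g\bigl((j+t)/n\bigr)=\sum_{k=1}^K\alpha_k\prod_iy_{ki}^{\,j_i}\prod_{i\le l}z_{kil}^{\,j_ij_l},
\]
with real numbers $\alpha_k,y_{ki},z_{kil}$ independent of $j$. The right sides are $M$ fixed polynomials of degree $O(n^2)$ in $p=K(d+1)(d+2)/2$ variables. Take $n=\lceil(C_2K(1+\log K))^{1/d}\rceil$ with $C_2$ large. By (T2), as $g$ and $t$ vary, the number of sign vectors is at most $\exp(CK\log(2n))<e^{M/8}$. Choose $\zeta$ by Lemma~\ref{lem:signs}.

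For $d=1$, take instead $n=8K$ and $\zeta_j=(-1)^j$. By (T3), at most $2K$ of the $4K$ pairs $(2i,2i+1)$ can have both signs correct. So again every sign vector differs from $\zeta$ in at least $M/4$ places.

Fix a nonzero $\phi\in C_c^\infty((0,1)^d)$ with $\phi\ge0$, and put $f=\sum_j\zeta_j\phi(n\,\cdot-j)$. Then $\norm f_{H^s}\lesssim n^s$, by differentiation for integer orders and interpolation in between. For every $g\in\cG_K$,
\[
\norm{f-g}_{L^2(\Omega)}^2\ge\frac1M\int_{(0,1)^d}\sum_j\bigl|\zeta_j\phi(t)-g((j+t)/n)\bigr|^2dt\ge\frac14\norm\phi^2 .
\]
The same holds for $g\in\cF_K$, because $g$ has the sign of its numerator, which lies in $\cG_K$. Normalizing $f$ gives the lower bound $cn^{-s}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Increasing $B$ enlarges the class, so we may assume that $B$ exceeds a large constant $B_0$. Put $T=\log B$, so that $\Lambda_2(B)\asymp\log T$. If $T\ge K^{1/8}$, part~(i) gives the claim. Otherwise let
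\[
n=\lceil\sqrt{C_2K\log T}\,\rceil,\qquad M=n^2,
\]
where the large constant $C_2$ is chosen before $B_0$. Then $T^4\le n\le B$. Call a quantity \emph{negligible} if it is $O(e^{CT-cT^2})$ with constants $C,c>0$. Since $K\le e^T$, a sum of $K$ uniformly negligible quantities is negligible.

\paragraph{Test functions.}
Let $\Psi$ be the tensor square of the wavelet in (T4). Then $\hat\Psi$ is bounded and supported in $1\le|\xi|\le12$, and $|\Psi(y)|\lesssim e^{-\sqrt{|y|}}$. The functions $\Psi_j=\Psi(\cdot-j)$, $j\in\{1,\dots,n\}^2$, are orthonormal. For $\zeta\in\{-1,1\}^M$ put
\[
F_\zeta=\sum_j\zeta_j\Psi_j,\qquad f_\zeta(x)=c_0n^{-s}e^{|x|^2/2}F_\zeta(nx)\quad(x\in\Omega).
\]
The function $F_\zeta(n\,\cdot)$ has $L^2$ norm $1$ and Fourier support in $|\xi|\le12n$. Hence $f_\zeta\in U^s$ for a small constant $c_0=c_0(s,\Omega)$. Given $g\in\cG_K(B)$, put $G(y)=c_0^{-1}n^se^{-|y|^2/(2n^2)}g(y/n)$. Then
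\begin{equation}\label{eq:transfer}
\norm{F_\zeta-G}_{L^2(n\Omega)}\le c_0^{-1}n^{s+1}\norm{f_\zeta-g}_{L^2(\Omega)} .
\end{equation}
Each term $G_k$ of $G$ is a multiple of a Gaussian with some center $\mu$ and covariance $\Sigma\preceq n^2I$. Evaluating it at $\mu$ bounds its amplitude, and so
\[
\hat G_k(\xi)=\alpha\,e^{-i\mu\cdot\xi-\xi^\top\Sigma\xi/2},\qquad|\alpha|\le e^{CT-|\mu|^2/(2n^2)} .
\]

\paragraph{Labels.}
Because $d=2$, we can write $\Sigma=pp^\top+\lambda I$, where $\lambda$ is the smaller eigenvalue and $|p|\le n$. If $|\mu|>nT$ or $\lambda>T^2$, then every $\ip{G_k}{\Psi_j}$ is negligible by Plancherel's theorem. Such terms, and absent terms, receive a null label.

Every other term receives a label $(\ell,\theta,\mu_0)$, as follows. Let $\ell$ be the least power of two with $\ell\ge\max(1,|p|)$. Choose $\theta$ in a fixed $1/\ell$-net of the circle, of size $O(\ell)$, with $\bigl|p-|p|\theta\bigr|\le1$. Let $\mu_0$ be a point nearest to $\mu$ in the lattice $\ell\mathbb Z\theta+\mathbb Z\theta^\perp$. There are $O(T)$ lengths $\ell\le2n$. For each there are $O(\ell)$ directions and $O(n^2T^2/\ell)$ positions. So the number of non-null labels is $P\lesssim MT^3$. For $|\xi|\le12$ we have
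\begin{equation}\label{eq:label}
\tfrac12\ell|\theta\cdot\xi|-12\le|p\cdot\xi|\le\ell|\theta\cdot\xi|+12,\qquad|(\mu-\mu_0)\cdot\xi|\le\ell|\theta\cdot\xi|+12 .
\end{equation}

\paragraph{Polynomial approximation within a label.}
With $z=-i(\mu-\mu_0)\cdot\xi-\xi^\top\Sigma\xi/2$,
\[
\ip{G_k}{\Psi_j}=\frac{\alpha}{(2\pi)^2}\operatorname{Re}\int e^{z}\,e^{-i\mu_0\cdot\xi}\,\overline{\hat\Psi_j(\xi)}\,d\xi .
\]
By~\eqref{eq:label}, the region $\ell|\theta\cdot\xi|>T$ contributes a negligible amount, and we discard it. On the rest of the support $|z|\le CT^2$. There we replace $e^z$ by its Taylor polynomial of degree $\lceil T^3\rceil$. The remainder is at most $e^{CT^2}(Ce/T)^{T^3}$, so this change is also negligible. Thus $\ip{G_k}{\Psi_j}$ differs negligibly from a real polynomial of degree $O(T^3)$ in the six variables $(\alpha,\mu,\Sigma)$. This polynomial depends only on $j$ and the label. For the null label we take the zero polynomial.

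\paragraph{Counting.}
Summing over $k$, each $\ip G{\Psi_j}$ differs negligibly from a polynomial $\pi_j$ in $6K$ variables. After the terms are sorted by label, the family $(\pi_j)$ depends only on the multiset of labels. By (T2), the total number of sign vectors of all these families is at most
\[
\binom{P+K}K\Bigl(\frac{CT^3M}K\Bigr)^{6K}\le\Bigl(\frac{C'T^3M}K\Bigr)^{7K}.
\]
Here $C'$ is absolute. Since $M/K\ge C_2\log T$, this number is less than $e^{M/8}$ for large $C_2$. Choose $\zeta$ by Lemma~\ref{lem:signs}. For every $g\in\cG_K(B)$ we then have $|\zeta_j-\pi_j|\ge1$ for at least $M/4$ indices $j$.

It remains to restrict to $n\Omega$. We have $|F_\zeta|+|G|\le e^{CT}$ everywhere, and
\[
\int_{\R^2\setminus n\Omega}|\Psi_j|\le\int_{|y|\ge n}|\Psi|\lesssim e^{-\sqrt n/2}\le e^{-T^2/2}.
\]
So $\int_{n\Omega}(F_\zeta-G)\Psi_j$ differs negligibly from $\zeta_j-\pi_j$. For large $B_0$, its absolute value is at least $1/2$ for at least $M/4$ indices. Bessel's inequality gives $\norm{F_\zeta-G}_{L^2(n\Omega)}\ge n/4$. By~\eqref{eq:transfer},
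\[
\norm{f_\zeta-g}_{L^2(\Omega)}\ge\tfrac14c_0n^{-s}\gtrsim(K\Lambda_2(B))^{-s/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pu}}

\begin{proof}
For $K<2$ use the zero function. For $K\ge2$, let $g=\sum_kc_k\varphi_k\in\cG_{K-1}$ and $0<t<1$. Give $\varphi_k$ the weight $t/2$ and the amplitude $c_k/t$. Add the primitive $\varphi_{0,I/t}$ with weight $1/2$ and amplitude $0$. The resulting element of $\cF_K$ is
\[
\frac{g}{\varphi_{0,I/t}+t\sum_k\varphi_k},
\]
which tends to $g$ uniformly on $\Omega$ as $t\to0$. Hence $E(\cF_K)\le E(\cG_{K-1})$. Theorem~\ref{thm:upper} gives the upper bound, and Theorem~\ref{thm:lower}(i) gives the lower bound for $d\ne2$.
\end{proof}

\section{Estimation Theory}\label{app:estim}

\subsection{Proof of Theorem~\ref{thm:risk}}

\begin{proof}
All norms here are in $L^2(\Omega)$. Put $E_K=E(\cG_K^\circ)>0$. Clearly $\cR_K\ge\cR_\infty$. An estimator with values in $\cG_K^\circ$ always errs by at least $\operatorname{dist}(f,\cG_K^\circ)$, so $\cR_K\ge E_K^2$ as well.

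Conversely, let $\hat f$ be any estimator. Fix a dense sequence in $\cG_K^\circ$, and let $\hat g$ be its first element with $\norm{\hat f-\hat g}<\operatorname{dist}(\hat f,\cG_K^\circ)+E_K$. This choice is measurable. For $f\in U^s$,
\[
\norm{f-\hat g}\le\norm{f-\hat f}+\operatorname{dist}(\hat f,\cG_K^\circ)+E_K\le2\norm{f-\hat f}+2E_K .
\]
Thus $\cR_K\le8\cR_\infty+8E_K^2$, and~\eqref{eq:exact} finishes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:capacity}}

\begin{proof}
The hypothesis reads $\cR_\infty\asymp K_0^{-2s/d}$. By Theorem~\ref{thm:risk}, $\cR_K\lesssim\cR_\infty$ is equivalent to $K\Lambda(K)\gtrsim K_0$. This implies $K\gtrsim K^*$, since either $K\ge K_0$ or $\Lambda(K)\le\Lambda(K_0)$. Conversely, $K\gtrsim K^*$ gives $K_0\le CK^2$. Then $\Lambda(K_0)\le2\Lambda(C)\Lambda(K)$, and so $K\Lambda(K)\gtrsim K_0$.
\end{proof}

\section{Dimension-Specific Analysis}

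The table compares the results for planar and volumetric fields, for large $K$ and $K_0$. The entries from~\cite{huang} are upper bounds. Ours are exact orders for $\cG_K^\circ$, with the primitive counts taken under the hypothesis of Corollary~\ref{cor:capacity}.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\toprule
Quantity & $d=2$ & $d=3$\\
\midrule
Error on $H^{s+\varepsilon}$ in~\cite{huang} & $K^{-s/2}$ & $K^{-s/3}$\\
Exact error on $H^s$ & $(K\log\log K)^{-s/2}$ & $(K\log K)^{-s/3}$\\
Primitive count $K_0$ in~\cite{huang} & $(N/\sn^2)^{1/(s+1)}$ & $(N/\sn^2)^{3/(2s+3)}$\\
Exact primitive count $K^*$ & $K_0/\log\log K_0$ & $K_0/\log K_0$\\
Amplitudes in $\cG_K^\circ$ & at most $CK^b$ & unrestricted\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
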